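\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Size}{\operatorname{Size}}

\title{Real-time Program Evaluation using Permutation Tests:\\ the Exact Price of Peeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inference for a single treated unit often rests on a permutation test that compares the post-treatment periods with $T_0$ pre-treatment periods. Repeating this test as data arrive inflates its size, so real-time methods replace it by a test martingale. We show that it can be kept, and we determine the price of repeating it forever. Write $\ell=\log(1/a)$. For every exchangeable distribution and every $a\le 1/e$, the probability that the permutation $p$-value ever drops to $a$ is at most $a\{5+2\ell\log((T_0+1)\ell)\}$. This gives an anytime-valid $p$-value without tuning parameters. As $T_0\to\infty$ and $a\to0$ with $\ell=o(\log T_0)$, the worst-case probability is asymptotically equal to $1-T_0^{-a\ell}$, and Gaussian data attain it. To first order, no amount of skewness, discreteness or tail weight makes peeking more costly. At small levels, the repeated test is also asymptotically minimax among all anytime-valid tests for the expected delay in detecting a Gaussian shift of unknown size.
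\end{abstract}

\section{Introduction}

A single unit is followed over time, and its outcomes $Y_1,Y_2,\dots$ arrive one by one. The first $T_0$ precede a treatment and all later ones follow it. The outcomes are real numbers, typically treatment estimates from difference-in-differences or synthetic control, or a fixed transformation of such estimates. As in van Meer and Koning (2025), the absence of an effect is expressed as
\[
H_0:\ Y_1,Y_2,\dots\ \text{is an exchangeable sequence}.
\]

The standard test at time $T>T_0$ ranks the post-treatment sum among the sums over all sets of equally many periods (Chernozhukov et al., 2021; Abadie and Zhao, 2021). Its $p$-value is
\begin{equation}\label{eq:p}
p_T=\binom{T}{T_0}^{-1}\#\Big\{J\subset\{1,\dots,T\}:\ |J|=T-T_0,\ \sum_{t\in J}Y_t\ge\sum_{t=T_0+1}^TY_t\Big\}.
\end{equation}
It is valid for each fixed $T$. An analyst who wants an answer in real time would like to recompute it every period, and reject once it is at most some threshold $a$. We call this the \emph{repeated permutation test}. Its size is
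\[
\Size(a,T_0)=\sup_{\PP\in H_0}\PP(p_T\le a\text{ for some }T>T_0).
\]

One might expect this size to be one, since a $z$-test that is repeated without end rejects with certainty. Van Meer and Koning (2025) simulate the repeated test with $a=0.05$ and report false rejection rates of up to 20\%. They turn instead to test martingales built from ranks, for which an alternative must be specified or learned. This leaves two questions. How large can the size of the repeated test actually be? And what is lost if we keep the test and simply lower its threshold?

\subsection{Contribution}

We answer both questions. Throughout, $a$ is the threshold, $\alpha$ is the overall level, and $\ell=\log(1/a)$.\\

\noindent\textbf{Validity at every horizon}\\
Theorem \ref{th:finite} shows that for every $T_0\ge1$ and $a\le1/e$,
\begin{equation}\label{eq:g}
\Size(a,T_0)\le g(a):=a\big\{5+2\ell\log\big((T_0+1)\ell\big)\big\}.
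\end{equation}
The number of looks does not appear, and nothing beyond exchangeability is assumed. Applying $g$ to the ordinary permutation $p$-value therefore makes it anytime-valid.\\

\noindent\textbf{The exact size}\\
Our main result, Theorem \ref{th:size}, identifies the size including its leading constant. If $T_0\to\infty$, $a\to0$ and $\ell=o(\log T_0)$, then
\begin{equation}\label{eq:main}
\Size(a,T_0)\sim1-\exp\{-a\log(1/a)\log T_0\},
\end{equation}
and Gaussian outcomes are asymptotically least favorable. Behind this lies a result on repeated testing in general, Theorem \ref{th:iid}: the Gaussian rate of false rejections is the worst case over \emph{all} exact tests based on an i.i.d.\ sum.\\

\noindent\textbf{Power}\\
With likelihood ratio scores, the repeated test has at every time at least the power of any level-$a$ test of exchangeability (Proposition \ref{pr:power}). For a Gaussian shift of unknown size and a vanishing level, Theorem \ref{th:delay} shows that its normalized expected delay is minimax up to an arbitrarily small additive term. The competitors include tests that know the null distribution.

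\subsection{Example: monitoring a synthetic control}

Consider a panel in which only unit 1 is treated, and suppose that the vectors of untreated potential outcomes are exchangeable over time. Fit weights $\widehat w_i$ on a set of training periods. For all other periods, form the estimates $\widehat\tau_t=Y^{\rm obs}_{1t}-\sum_{i\ge2}\widehat w_iY^{\rm obs}_{it}$. If all effects $\tau_t$ are zero, these estimates are exchangeable. Our results then apply to $Y_t=\widehat\tau_t$ or $Y_t=|\widehat\tau_t|$, where $T_0$ counts the pre-treatment periods not used in training.

With $T_0=25$, the bound \eqref{eq:g} permits rejection at the 5\% level the first time that $p_T\le0.0006$. With $T_0=1000$, the threshold $0.00033$ suffices. For $Y_t=\widehat\tau_t$ the guarantee extends to the hypothesis that $\tau_t\le0$ for all $t$, because lowering a post-treatment outcome cannot lower $p_T$. Subtracting a candidate effect and inverting the test gives a confidence sequence for a constant effect.

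\subsection{Related literature}

The closest work is van Meer and Koning (2025), whose setting we adopt. Shaer et al.\ (2026) and Kuang and Xia (2026) also construct martingales from a fixed reference sample, and the latter show that such a sample puts a ceiling on power. Fischer and Ramdas (2025) treat Monte Carlo testing, which corresponds to $T_0=1$. Ramdas (2026) obtains two-sample $e$-processes with optimal first-order growth. These papers design new sequential statistics, while we study the classical one. Koning and van Meer (2025) and Holmes and Walker (2026) do start from a classical test, but anchor it at one planned horizon.

Repeated significance tests have been studied since at least Armitage et al.\ (1969). Sharp approximations are available within parametric families (Siegmund, 1985). The limit theorem of Darling and Erd\H{o}s (1956) covers standardized sums from a fixed distribution with slightly more than a finite variance (Einmahl, 1989). These results are not uniform over distributions, so they do not bound the size under $H_0$. Exact group-sequential permutation tests (Mehta et al., 1994) permute within stages, and here every new stage contains only treated periods. To our knowledge, the horizon-free bound \eqref{eq:g} and the worst-case constant in \eqref{eq:main} are new.

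Several of our tools are borrowed. Manole and Ramdas (2023) use time-reversed exchangeable filtrations for sequential inference. Tracking entropy while variables are revealed is the idea behind localization schemes (Chen and Eldan, 2022). Lemma \ref{le:product} is due to Csisz\'ar (1984). Lemma \ref{le:slice} is an entropy inequality of the kind studied by Anari et al.\ (2022) and Bristiel and Caputo (2024). We derive it from a sharp power-mean form of Maclaurin's inequality, a known type of result (see Wen and Wang, 2006) for which we include a proof. Our blocking step combines the L\'evy--Ottaviani argument with a local tail bound in the spirit of Devroye and Lugosi (2008). The lower bound in Theorem \ref{th:delay} follows the mixture method of Lai and Siegmund (1977) and Pollak (1978).

\section{Background: repeated tests and relative entropy}

\subsection{The Gaussian benchmark}

Let $\varphi$ and $\overline\Phi$ be the standard normal density and upper tail. For a Brownian motion $W$, the $z$-statistic in logarithmic time, $\xi(s)=e^{-s/2}W(e^s)$, is a stationary Gaussian process with covariance $e^{-|s|/2}$. By Pickands (1969), see also Leadbetter et al.\ (1983, Chapter 12),
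\begin{equation}\label{eq:pickands}
\PP\Big(\max_{0\le s\le h}\xi(s)>u\Big)\to1-e^{-c}\qquad\text{if }u\to\infty\text{ and }\tfrac12hu\varphi(u)\to c\in(0,\infty).
\end{equation}
If $\overline\Phi(u)=a$, then $u\varphi(u)/2\sim a\ell$. The repeated $z$-test thus accumulates false rejections at rate $a\ell$ per unit of logarithmic time.

\subsection{What a rare event reveals about one observation}

Write $\kappa(r)=r\log r-r+1$, with $\kappa(0)=1$. If $L$ is a likelihood ratio, then $\EE[\kappa(L)]$ is the corresponding relative entropy. Conditioning on an event of probability $v$ creates relative entropy $\log(1/v)$. If the event is symmetric, the observations must share this amount.

\begin{lemma}\label{le:product}
Let $X_1,\dots,X_t$ be i.i.d., and let $B$ be a permutation-invariant event of probability $v>0$. Let $L$ be the density of the law of $j$ of these variables given $B$, relative to their unconditional law. Then $\EE[\kappa(L)]\le\log(1/v)/\lfloor t/j\rfloor$.
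\end{lemma}

For $v=a$ and $j=1$ the bound is $\ell/t$. Up to the factor $a$, this is the Gaussian rate of false rejections per observation. The next two sections turn this coincidence into inequalities. Appendix \ref{app:proofs} contains all proofs.

\section{Anytime-valid permutation tests for program evaluation}

\subsection{Reversing time}

The statistic in \eqref{eq:p} appears to change with $T$. However, given the pooled sample, a large post-treatment sum is the same thing as a small pre-treatment sum. Hence every $p_T$ is a conditional tail probability of one and the same variable, $-(Y_1+\dots+Y_{T_0})$. Only the conditioning changes. Moving from $T$ back to $T-1$ reveals which member of the pooled sample arrived last.

The following maximal inequality bounds the cost of peeking by the information that these steps reveal.

\begin{proposition}\label{pr:max}
Let $Z$ be a real random variable with conditional laws $\mu_t$ given $\sigma$-algebras $\mathcal E_{T_1}\supset\dots\supset\mathcal E_{T_2}$, and let $a\in(0,1)$. Suppose that constants $c_t\ge0$ have the following property. For all $T_1<t\le T_2$ and $B\in\sigma(Z)\vee\mathcal E_t$, the probabilities $v=\PP(B\mid\mathcal E_t)$ and $w=\PP(B\mid\mathcal E_{t-1})$ satisfy
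\[
\min(v,a)\,\EE[\kappa(w/v)\mid\mathcal E_t]\le c_t\quad\text{on }\{v>0\}.
\]
Then
\[
\PP\big(\mu_t([Z,\infty))\le a\text{ for some }T_1\le t\le T_2\big)\le2a+2\sum_{t=T_1+1}^{T_2}c_t .
\]
\end{proposition}

To apply it, we need a counterpart of Lemma \ref{le:product} for sampling without replacement.

\begin{lemma}\label{le:slice}
Let $J$ be a uniform $m$-subset of $\{1,\dots,t\}$, with $1\le m<t$, and let $I$ be uniform on $J$. Let $B$ be an event determined by $J$ and independent randomization, with $v=\PP(B)>0$. Put $w=\PP(B\mid I)$. Then
\[
\EE[\kappa(w/v)]\le\min\left\{\frac{\log\frac{t}{t-1}}{\log\frac{t}{t-m}}\,\log\frac1v,\ \ \frac{t-m}{m(t-1)}\,\frac1v\right\}.
\]
\end{lemma}

The first bound is attained by $B=\{1\notin J\}$.

\subsection{A bound that does not depend on the horizon}

In our problem $t-m=T_0$. The first bound in Lemma \ref{le:slice} then shows that the relevant clock is $\log\log(T/T_0)$. The second shows that all looks after time $T_0/a$ together cost only a constant multiple of $a$.

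We state the result for the randomized $p$-value $\widetilde p_T\le p_T$. It gives weight $U$ to the sets $J$ that produce equality in \eqref{eq:p}, where $U\sim U(0,1)$ is drawn once, independently of the data.

\begin{theorem}\label{th:finite}
Let $a\le1/e$ and $T_0<T_1\le T_2$. Under $H_0$,
\begin{align}
\PP(\widetilde p_T\le a\text{ for some }T_1\le T\le T_2)&\le2a\Big\{1+\ell\log\frac{\log(T_2/T_0)}{\log(T_1/T_0)}\Big\},\label{eq:window}\\
\PP(\widetilde p_T\le a\text{ for some }T\ge T_1)&\le a\Big\{5+2\ell\log^+\frac{\ell}{\log(T_1/T_0)}\Big\}.\label{eq:forever}
\end{align}
The same bounds hold for $p_T$. In particular, \eqref{eq:g} holds.
\end{theorem}

\begin{corollary}\label{co:p}
Let $\mathfrak p_T=\min\{1,g(p_T)\}$ if $p_T\le1/e$, and $\mathfrak p_T=1$ otherwise. Under $H_0$, $\PP(\inf_{T>T_0}\mathfrak p_T\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\end{corollary}

The proof works equally for any fixed symmetric statistic of the pre-treatment sample. Some restriction of this kind is needed. If the statistic is the latest observation, the $p$-values are rescaled sequential ranks. For continuous i.i.d.\ data these are independent, and they fall below every positive threshold almost surely.

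\section{The exact size of the repeated test}

For large $T_0$, the bound \eqref{eq:g} is about $2a\ell\log T_0$, twice what the Gaussian benchmark suggests. The gap matters for the worst case, because that case may change with $a$ and $T_0$ and need not obey any central limit theorem. We now close it.

\subsection{A known null distribution}

Let $X_1,X_2,\dots$ be i.i.d.\ with an arbitrary distribution on $\mathbb R$. Put $S_t=X_1+\dots+X_t$ and $G_t(x)=\PP(S_t\ge x)$. The exact $p$-value after $t$ observations is $q_t=G_t(S_t)$. Taking the $X_i$ to be log-likelihood ratios covers the Neyman--Pearson test between any two mutually absolutely continuous distributions.

\begin{theorem}\label{th:iid}
There is a function $\varepsilon(a)$, tending to zero as $a\to0$, such that for every distribution of $X_1$ and every integer $m\ge1$,
\[
\PP(q_t\le a\text{ for some }m\le t\le2m)\le(1+\varepsilon(a))\,a\ell\log2 .
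\]
\end{theorem}

The proof runs time in both directions. Looking backward, Lemma \ref{le:product} limits how much $q_t$ fluctuates. Looking forward, the truncated reciprocal of an exact $p$-value turns out to be nearly a supermartingale.

\begin{lemma}\label{le:super}
Suppose that $X_1$ has a positive density on $\mathbb R$, and let $M_t=\min(1,a/q_t)$. Then, for $t\ge2$,
\[
\EE[M_t\mid X_1,\dots,X_{t-1}]\le M_{t-1}+2/\sqrt t .
\]
\end{lemma}

The error term does not depend on the distribution. It is negligible for our purposes when $t$ is much smaller than $\ell^2$. Conversely, when $t$ is much larger than $\ell$, we can merge observations into blocks and miss almost no rejections. These two ranges overlap, which is why the Gaussian constant holds uniformly.

\subsection{The permutation test}

\begin{theorem}\label{th:size}
Let $T_0\to\infty$ and $a\to0$ with $\log(1/a)=o(\log T_0)$. Then
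\[
\frac{\Size(a,T_0)}{1-\exp\{-a\log(1/a)\log T_0\}}\longrightarrow1 .
\]
The same limit holds if the supremum in the numerator is replaced by the rejection probability under i.i.d.\ standard normal outcomes.
\end{theorem}

Take $a=c/(\log T_0\log\log T_0)$, so that the size tends to $1-e^{-c}$. It follows that, for a fixed level $\alpha\in(0,1)$, the supremum of all valid thresholds is
\[
a^*\sim\frac{-\log(1-\alpha)}{\log T_0\,\log\log T_0}.
\]
Theorem \ref{th:size} also implies that the constant in Theorem \ref{th:iid} cannot be lowered.

\section{The price paid in power}

\subsection{A specified alternative}

Whenever the fixed-$T$ test at level $a$ rejects, the repeated test has rejected by time $T$. This holds on every sample path, and so under any dynamic treatment effect. With the right score, the comparison extends to all tests.

\begin{proposition}\label{pr:power}
Let the raw outcomes be independent, with law $P$ before and law $Q$ after treatment, where $P$ and $Q$ are mutually absolutely continuous. Let $Y_t$ be $\log(dQ/dP)$ evaluated at the $t$-th outcome. Then, for every $T>T_0$, the probability that $\min_{T_0<t\le T}\widetilde p_t\le a$ is at least the power of any test of the first $T$ outcomes that has level $a$ under all their exchangeable laws.
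\end{proposition}

One anytime-valid test of level $g(a)$ thus matches the entire power envelope of level $a$.

\subsection{An unknown effect size}

Let $\QQ_\delta$ make the outcomes independent, with $Y_t\sim\mathcal N(0,1)$ before and $Y_t\sim\mathcal N(\delta,1)$ after treatment. We identify a sequential test with the number $N$ of post-treatment observations after which it rejects. The test may use all past data and external randomization. Let $N^*=\inf\{m\ge1:p_{T_0+m}\le a\}$ be the repeated permutation test.

Without knowledge of the null distribution, effects much smaller than $T_0^{-1/2}$ cannot be detected. We therefore fix $\eta\in(0,1/4)$ and consider $\delta\in\mathcal D=[T_0^{-1/2+\eta},T_0^{-\eta}]$. Each observation carries information $\delta^2/2$, so we measure the worst-case delay by
\[
\mathcal R(N)=\sup_{\delta\in\mathcal D}\ \frac{\delta^2}{2}\,\EE^{\QQ_\delta}[\min(N,T_0)].
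\]

\begin{theorem}\label{th:delay}
Let $T_0\to\infty$ with $\ell/\log\log T_0\to\infty$ and $\ell/\log T_0\to0$, and define $z$ by $\overline\Phi(z)=a$. Then
\[
\mathcal R(N^*)\le\frac{z^2-1}{2}+o(1).
\]
Moreover, every sequence of tests with $\QQ_0(N<\infty)\le\Size(a,T_0)$ satisfies
\[
\mathcal R(N)\ge\frac{z^2-1}{2}+\log(1-4\eta)-o(1).
\]
\end{theorem}

Both bounds diverge, while their difference vanishes as $\eta\to0$. The competitors need only be valid under the single distribution $\QQ_0$, so they include every mixture and plug-in martingale test of the same level. The sharp constant in Theorem \ref{th:size} is essential here: using \eqref{eq:g} in its place would leave a gap of $\log2$.

\section{Discussion}

With a fixed pre-treatment sample, the ordinary permutation test can be monitored without end. For small levels and large $T_0$, this multiplies its size by $\log(1/a)\log T_0$, and Gaussian data are the worst case.

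The convergence in Theorem \ref{th:iid} may be slow, as our proof gives only $\varepsilon(a)=O(1/\log\ell)$. In applications one should therefore use Theorem \ref{th:finite}. Theorem \ref{th:delay} concerns small levels and a wide range of effect sizes. When the effect size is known, a martingale tuned to it may well be faster.

Two problems remain open. One is to lower the factor 2 in the finite-sample bound. The other is to cover statistics that are refitted every period or that weight recent periods more heavily. Like the fixed-$T$ guarantee, our guarantees rest on exchangeability, either of the outcomes or of their block sums.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Zhao, J. (2021). Synthetic controls for experimental design. arXiv:2108.02196.

Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. \emph{STOC}.

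Armitage, P., McPherson, C. K. and Rowe, B. C. (1969). Repeated significance tests on accumulating data. \emph{J. R. Stat. Soc. A}, 132.

Bristiel, A. and Caputo, P. (2024). Entropy inequalities for random walks and permutations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 60.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}.

Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.}, 116.

Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12.

Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.}, 23.

Devroye, L. and Lugosi, G. (2008). Local tail bounds for functions of independent random variables. \emph{Ann. Probab.}, 36.

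Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d.\ random variables. \emph{Probab. Theory Related Fields}, 82.

Fischer, L. and Ramdas, A. (2025). Sequential Monte Carlo testing by betting. \emph{J. R. Stat. Soc. B}, 87.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.

Holmes, C. and Walker, S. (2026). Predicting fixed-sample test decisions enables anytime-valid inference. arXiv:2602.13872.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

Kuang, Q. and Xia, Y. (2026). Anytime-valid distribution shift detection via predictive rank martingales. arXiv:2609.00536.

Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. \emph{Ann. Statist.}, 5.

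Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.}, 20.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inform. Theory}, 69.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18.

Mehta, C. R., Patel, N., Senchaudhuri, P. and Tsiatis, A. (1994). Exact permutational tests for group sequential clinical trials. \emph{Biometrics}, 50.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145.

Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. \emph{Ann. Statist.}, 6.

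Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Shaer, S., Bar, Y., Prinster, D. and Romano, Y. (2026). Testing for distribution shifts with conditional conformal test martingales. \emph{ICML}.

Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

van Meer, S. and Koning, N. (2025). Real-time program evaluation using anytime-valid rank tests. arXiv:2504.21595.

Wen, J. and Wang, W.-L. (2006). The optimization for the inequalities of power means. \emph{J. Inequal. Appl.}

\endgroup

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{le:product}}

Take $k=\lfloor t/j\rfloor$ disjoint groups of $j$ variables, and let $L_1,\dots,L_k$ be $L$ evaluated at these groups. They are independent with mean one. By symmetry, $\EE[\log L_i\mid B]=\EE[\kappa(L)]$ for each $i$. Jensen's inequality gives
\[
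\exp\{k\,\EE[\kappa(L)]\}\le\EE[L_1\cdots L_k\mid B]\le1/v .
\]
\qed

\subsection{Proof of Proposition \ref{pr:max}}

Going backward in time, the conditional probability of a rejection behaves as a martingale that is occasionally pushed up, but never above $a$. We apply a convex function that is unaffected by these pushes:
\[
\Psi(v)=\max(v,a)+\frac{a^2}{\max(v,a)} .
\]
It is nondecreasing and continuously differentiable, and $\Psi(v)\ge v$.

\paragraph{Step 1: A pointwise inequality.} We claim that for $v>0$ and $w\ge0$,
\begin{equation}\label{eq:breg}
D(w,v):=\Psi(w)-\Psi(v)-\Psi'(v)(w-v)\le2\min(v,a)\,\kappa(w/v).
\end{equation}
By scaling we may take $a=1$. The two sides then equal $\int_v^w(w-x)f(x)\,dx$, with $f(x)=2x^{-3}\mathbf 1\{x>1\}$ on the left and $f(x)=2/\{x\max(v,1)\}$ on the right. If $w\ge v$ or $v\le1$, the first function is at most the second between $v$ and $w$, which gives \eqref{eq:breg}.

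If $1\le w<v$, then
\[
D(w,v)=\frac{(v-w)^2}{v^2w}\le(1-w/v)^2\le2\kappa(w/v),
\]
because $\kappa''\ge1$ on $(0,1]$. Finally, if $w<1<v$, then $D(w,v)=2-2/v-w(1-v^{-2})$, so that
\[
2\kappa(w/v)-D(w,v)=\frac2v\,\kappa(w)+\frac wv\Big(v-\frac1v-2\log v\Big)\ge0 .
\]

\paragraph{Step 2: The backward recursion.} The set $R_t=\{x:\mu_t([x,\infty))\le a\}$ is an $\mathcal E_t$-measurable upper half-line with $\mu_t(R_t)\le a$. Define
\[
B_t=\{Z\in R_t\cup\dots\cup R_{T_2}\},\qquad V_t=\PP(B_t\mid\mathcal E_t),\qquad V'_{t-1}=\PP(B_t\mid\mathcal E_{t-1}).
\]
Then $B_t\in\sigma(Z)\vee\mathcal E_t$, and we must bound $\PP(B_{T_1})$. Any two upper half-lines are nested, so
\[
V_{t-1}=\max\{\mu_{t-1}(R_{t-1}),V'_{t-1}\}\le\max(a,V'_{t-1}).
\]
Hence $\Psi(V_{t-1})\le\Psi(V'_{t-1})$. We also have $\EE[V'_{t-1}\mid\mathcal E_t]=V_t$, and in particular $V'_{t-1}=0$ almost surely on $\{V_t=0\}$. Taking expectations in \eqref{eq:breg} yields $\EE\Psi(V_{t-1})\le\EE\Psi(V_t)+2c_t$. Since $V_{T_2}\le a$, we start from $\Psi(V_{T_2})=2a$. Summing over $t$ and using $\PP(B_{T_1})=\EE V_{T_1}\le\EE\Psi(V_{T_1})$ completes the proof. \qed

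\subsection{Proof of Lemma \ref{le:slice}}

Put $x_i=\PP(B\mid I=i)/v$. Then $\sum_ix_i=t$ and $\PP(I=i\mid B)=x_i/t$. Given $B$ and $J$, the index $I$ is still uniform on $J$. Write $K=t^{-1}\sum_i\kappa(x_i)$ for the quantity to be bounded.

\paragraph{Step 1: The second bound.} As $\kappa(x)\le(x-1)^2$, we have $K\le s^2:=t^{-1}\sum_i(x_i-1)^2$. Let $\bar x_J$ be the mean of the $x_i$ over $J$. By Cauchy--Schwarz and the variance formula for sampling without replacement,
\[
s^2=\EE[x_I-1\mid B]=\EE[\bar x_J-1\mid B]\le\Big(\frac{s^2}{v}\,\frac{t-m}{m(t-1)}\Big)^{1/2}.
\]
Rearranging gives the claim.

\paragraph{Step 2: Reducing the first bound.} Define $\theta$ by $m\theta=\log\frac t{t-m}\big/\log\frac t{t-1}$, and let $\Gamma(x)=\EE\prod_{i\in J}x_i^\theta$. We have $mK=\EE[\sum_{i\in J}\log x_i\mid B]$, so Jensen's inequality gives $e^{m\theta K}\le\Gamma(x)/v$. It suffices to show that $\Gamma\le1$ on the simplex $\{x\ge0:\sum_ix_i=t\}$. For $m=1$ we have $\theta=1$ and $\Gamma=1$. For $m\ge2$, Bernoulli's inequality gives $\theta>1$.

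\paragraph{Step 3: Maximizing $\Gamma$.} A maximizer has $\Gamma\ge1$, and hence at least $m$ positive coordinates. Suppose that two of them are $c+r$ and $c-r$, with $0<r<c$. As a function of $r$,
\[
\Gamma=A\{(c+r)^\theta+(c-r)^\theta\}+A'(c^2-r^2)^\theta+A'',
\]
where $A\ge0$ and $A'>0$. The derivative is $2\theta r(c^2-r^2)^{\theta-1}\{A\,f(r)-A'\}$, with
\[
f(r)=\frac{(c-r)^{1-\theta}-(c+r)^{1-\theta}}{2r}.
\]
This is the average of the strictly convex function $(\theta-1)y^{-\theta}$ over $[c-r,c+r]$, so $f$ is strictly increasing. The derivative therefore vanishes at most once on $(0,c)$, and then passes from negative to positive. This rules out a maximum in $(0,c)$.

A maximizer thus has $k\ge m$ coordinates equal to $t/k$, and the others equal to zero. At such a point,
\[
\log\Gamma=\log\Big\{\binom km\Big/\binom tm\Big\}+m\theta\log\frac tk=\sum_{j=k+1}^t\Big(m\theta\log\frac j{j-1}-\log\frac j{j-m}\Big).
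\]
With $y=\log\frac j{j-1}$, we have $\log\frac j{j-m}=-\log(me^{-y}-m+1)$. This function of $y$ is convex and vanishes at zero. The ratio $\log\frac j{j-m}\big/\log\frac j{j-1}$ is therefore nonincreasing in $j>m$. It equals $m\theta$ at $j=t$, so every term in the sum is nonpositive. \qed

\subsection{Proof of Theorem \ref{th:finite} and Corollary \ref{co:p}}

By exchangeability we may write $Y_t=y_{\pi(t)}$ for $t\le T_2$, where $\pi$ is a uniform permutation independent of the vector $y$. Condition on $y$. Let $\mathcal E_t$ be generated by $\pi(t+1),\dots,\pi(T_2)$, and let
\[
Z=-(Y_1+\dots+Y_{T_0})-cU,
\]
where $c>0$ is smaller than every nonzero difference between subset sums of $y$. Then $\widetilde p_t=\mu_t([Z,\infty))$.

Given $\mathcal E_t$, the set $J=\{\pi(T_0+1),\dots,\pi(t)\}$ is a uniform $(t-T_0)$-subset of the $t$ remaining labels, and $I=\pi(t)$ is uniform on $J$. The variable $Z$ is determined by $(J,U)$, and $\mathcal E_{t-1}$ adds $I$ to $\mathcal E_t$. Put $\Lambda_t=\log(t/T_0)$, and note that $\min(v,a)\log(1/v)\le a\ell$ when $a\le1/e$. By Lemma \ref{le:slice}, Proposition \ref{pr:max} applies with either of
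\[
c_t=a\ell\Big(1-\frac{\Lambda_{t-1}}{\Lambda_t}\Big)\le a\ell\log\frac{\Lambda_t}{\Lambda_{t-1}}\qquad\text{or}\qquad c_t=\frac{T_0}{(t-T_0)^2}.
\]
The first choice telescopes and gives \eqref{eq:window}.

The bound \eqref{eq:forever} is trivial for $a>1/5$, so let $a\le1/5$. Use the first choice for $t\le T_0/a$. These terms sum to at most $a\ell\log^+(\ell/\Lambda_{T_1})$. Use the second choice for $t>T_0/a$. Since $\sum_{j\ge k}j^{-2}\le1/(k-1/2)$, those terms sum to at most
\[
\frac{T_0}{T_0(1/a-1)-1/2}\le\frac a{1-3a/2}\le\frac32a .
\]
Letting $T_2\to\infty$ proves \eqref{eq:forever}. Taking $T_1=T_0+1$ and using $\log(1+1/T_0)\ge1/(T_0+1)$ gives \eqref{eq:g}.

Differentiating in $\ell$ shows that $g$ is strictly increasing on $(0,1/e]$. It is continuous, with $g(0+)=0$ and $g(1/e)>1$. For $\alpha'\in(\alpha,1)$, the event $\inf_T\mathfrak p_T\le\alpha$ implies that $p_T\le g^{-1}(\alpha')$ for some $T$. This has probability at most $\alpha'$, and letting $\alpha'\downarrow\alpha$ proves the corollary. \qed

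\subsection{Proof of Lemma \ref{le:super}}

A sample of size $t-1$ with sum at least $x$ becomes a sample of size $t$ with sum at least $x+y$ if we insert a value slightly above $y$. We count these insertions.

Each $G_t$ is a decreasing bijection from $\mathbb R$ to $(0,1)$. Fix $x\in\mathbb R$, put $h=t^{-1/2}$, and let $\nu$ be the law of $X_1$ given $S_{t-1}\ge x$. For $y$ with $u=G_1(y)>h$, the set $C_u=\{r:u-h<G_1(r)\le u\}$ has probability $h$ and lies in $[y,\infty)$. Let $K_t$ count the $i\le t$ with $X_i\in C_u$. With the convention $0/0=0$,
\[
\mathbf 1\{S_t\ge x+y\}\ge\sum_{i=1}^t\frac{\mathbf 1\{X_i\in C_u,\ S_t-X_i\ge x\}}{K_t}.
\]
Taking expectations and applying Jensen's inequality, we obtain
\[
G_t(x+y)\ge th\,\EE\Big[\frac{\mathbf 1\{S_{t-1}\ge x\}}{1+K_{t-1}}\Big]\ge\frac{th\,G_{t-1}(x)}{1+(t-1)\nu(C_u)}.
\]
Now $G_1(X_t)$ is uniform, and $\int_h^1\nu(C_u)\,du\le h$ by Fubini's theorem. Therefore
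\[
\EE\Big[\frac{G_{t-1}(x)}{G_t(x+X_t)}\,\mathbf 1\{G_1(X_t)>h\}\Big]\le1+\frac1{th}.
\]
If $M_{t-1}=1$, the lemma is trivial. Otherwise take $x=S_{t-1}$. Use $M_t\le M_{t-1}q_{t-1}/q_t$ when $G_1(X_t)>h$, and $M_t\le1$ when not. The conditional expectation of $M_t$ is then at most $M_{t-1}\{1+1/(th)\}+h\le M_{t-1}+2/\sqrt t$. \qed

\subsection{Proof of Theorem \ref{th:iid}}

Step 1 removes atoms. Step 2 bounds the fluctuations of $M_t$ by relative entropy. Step 3 combines this with Lemma \ref{le:super}, which settles short samples. Step 4 reduces long samples to short ones.

\paragraph{Step 1: Smoothing.} Add independent $\mathcal N(0,1)$ noise, multiplied by $s>0$, to each $X_i$. Let $q_t^{(s)}$ be the resulting exact $p$-values. By the reverse Fatou lemma, $\limsup_{s\downarrow0}q_t^{(s)}\le q_t$. By Fatou's lemma, the probability in the theorem is at most the lower limit of the smoothed probabilities at threshold $a(1+1/\ell)$. This change of threshold is absorbed in $\varepsilon(a)$. We may thus assume that $X_1$ has a positive density, so that each $q_t$ is uniform.

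\paragraph{Step 2: Fluctuations.} Fix $\Delta\in(1,\ell)$, and put $\gamma=e^{-\Delta}$ and $b=a/\gamma<1$. Define a convex function $\psi$ on $[0,1]$ by $\psi(0)=0$ and $\psi'(y)=\log^+(y/\gamma)$. Then $\psi(1)\ge\Delta-1$. Consider the nonnegative remainder
\begin{align*}
D_t&=\psi(M_t)-\psi(M_{t-1})-\psi'(M_{t-1})(M_t-M_{t-1})\\
&=\int_a^1|\psi'(y)-\psi'(M_{t-1})|\,\mathbf 1\{y\text{ lies between }M_{t-1}\text{ and }M_t\}\,dy .
\end{align*}
We claim that
\begin{equation}\label{eq:D}
\EE[D_t]\le(\Delta+1)\,a\ell/t .
\end{equation}

Fix $y\in(a,1)$ and put $v=a/y$. Choose $x$ with $G_t(x)=v$, and let $L=G_{t-1}(x-X_t)/v$. This is the density of $X_t$ given $S_t\ge x$, so Lemma \ref{le:product} gives $\EE[\kappa(L)]\le\ell/t$.

We have $M_{t-1}>y$ exactly when $q_{t-1}<v$, and $M_t>y$ exactly when $q_{t-1}<vL$. Up to a null event, the indicator in $D_t$ therefore requires $q_{t-1}$ to lie between $v$ and $vL$. Moreover, $q_{t-1}$ is uniform given $X_t$.

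First let $y\ge\gamma$. Since $|\psi'(y)-\psi'(M_{t-1})|\le|\log(q_{t-1}/v)|$, the conditional mean of the integrand given $X_t$ is at most
\[
\int_v^{vL}\log(w/v)\,dw=v\,\kappa(L).
\]
These values of $y$ contribute at most $\int_\gamma^1(a/y)(\ell/t)\,dy=\Delta a\ell/t$.

Next let $y<\gamma$, so that $v>b$ and $\psi'(y)=0$. The integrand is then at most $\log^+(b/q_{t-1})\mathbf 1\{q_{t-1}\ge vL\}$. Its conditional mean is at most
\[
b\,\kappa(vL/b)\,\mathbf 1\{vL<b\}\le b\,\kappa(L),
\]
because $\kappa$ decreases on $[0,1]$. These values of $y$ contribute at most $\gamma b\ell/t=a\ell/t$. This proves \eqref{eq:D}.

\paragraph{Step 3: Short samples.} Let $N$ be the first $t\ge m$ with $q_t\le a$, so that $M_N=1$ when $N$ is finite. Telescoping $\psi(M_t)$ up to $\min(N,2m)$ gives
\[
\psi(1)\PP(N\le2m)\le\EE\psi(M_m)+\sum_{t=m+1}^{2m}\EE\big[\mathbf 1\{N\ge t\}\psi'(M_{t-1})(M_t-M_{t-1})+D_t\big].
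\]
Uniformity of the $p$-values gives $\EE\psi(M_m)=\int_\gamma^1\psi'(y)(a/y)\,dy=a\Delta^2/2$. It also gives $\EE\psi'(M_{t-1})\le\int_0^b\log(b/w)\,dw=ae^\Delta$. Using Lemma \ref{le:super} and \eqref{eq:D}, we find
\begin{equation}\label{eq:short}
\PP(N\le2m)\le\frac a{\Delta-1}\Big\{\frac{\Delta^2}2+4e^\Delta\sqrt{2m}+(\Delta+1)\ell\log2\Big\}.
\end{equation}
For small $a$, choose $\Delta=\frac18\log\ell$. If $m\le2\ell^{3/2}$, the first two terms in braces are $O(\ell^{7/8})$. The right-hand side is then $\{1+O(1/\log\ell)\}\,a\ell\log2$.

\paragraph{Step 4: Long samples.} Let $m>\ell^{3/2}$, and use blocks of length $k=\lceil m/\ell^{3/2}\rceil$. Then $\ell^{3/2}/2\le m/k\le\ell^{3/2}$. Put $\beta=\ell^{-1/8}$ and $a'=a/(1-\beta)$. For $m\le s\le2m$, let $t=k\lceil s/k\rceil$ be the end of the block containing $s$. We claim that
\begin{equation}\label{eq:persist}
\PP(q_t\le a'\mid X_1,\dots,X_s)\ge1-\beta\quad\text{on }\{q_s\le a\}.
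\end{equation}

This is clear if $t=s$. Otherwise, choose $x$ and $y$ with $G_t(x)=a'$ and $\PP(S_t-S_s\le y)=\beta$. By Lemma \ref{le:product}, conditioning on $S_t\ge x$ changes the law of $(X_{s+1},\dots,X_t)$ by relative entropy at most $\ell k/t\le2\ell^{-1/2}$. By Pinsker's inequality, the change in total variation is at most $\beta^2$. Hence
\[
a'(\beta-\beta^2)\le\PP(S_t\ge x,\ S_t-S_s\le y)\le\beta\,G_s(x-y).
\]
This shows that $G_s(x-y)\ge a$, so $q_s\le a$ implies $S_s\ge x-y$. The independent increment $S_t-S_s$ exceeds $y$ with probability $1-\beta$, and in that case $q_t\le a'$. This proves \eqref{eq:persist}.

Apply \eqref{eq:persist} on each event $\{N=s\}$ and sum over $s$. With $m'=\lceil m/k\rceil$, this gives
\[
(1-\beta)\,\PP(N\le2m)\le\PP(q_{ki}\le a'\text{ for some }m'\le i\le2m').
\]
The $q_{ki}$ are the exact $p$-values of the i.i.d.\ block sums. Step 3 applies to them at threshold $a'$, and bounds the right-hand side by $\{1+O(1/\log\ell)\}\,a\ell\log2$. All constants are absolute. \qed

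\subsection{Proof of Theorem \ref{th:size}}

Write $n=T_0$ and $\lambda=a\ell\log n$. Passing to subsequences, we may assume that $\lambda$ converges in $[0,\infty]$. Fix $\eta\in(0,1/4)$ and put $\rho=n^{-\eta/3}$. As $a=n^{-o(1)}$, we have $\rho=o(a)$, and probabilities of order $o(1/n)$ are negligible relative to $1-e^{-\lambda}$.

\paragraph{Step 1: Early permutation $p$-values are nearly exact $p$-values.} Let the outcomes be i.i.d. Define $S_m$, $G_m$ and $q_m$ from $X_i=Y_{n+i}$. Let $\widehat G_m(x)$ be the fraction of $m$-subsets of the first $n+m$ outcomes with sum at least $x$, so that $p_{n+m}=\widehat G_m(S_m)$.

Following Hoeffding (1963), $\widehat G_m$ is the average, over all orderings of these outcomes, of the empirical tail function of $k=\lfloor(n+m)/m\rfloor$ disjoint block sums. For each ordering, the uniform distance $d$ from that function to $G_m$ satisfies $\PP(d>r)\le2e^{-2kr^2}$ (Massart, 1990). Hence $\EE e^{kd^2}\le3$, and by convexity $\EE\exp\{k\|\widehat G_m-G_m\|_\infty^2\}\le3$. For $m\le n^{1-\eta}$ we have $k\ge n^\eta$, so
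\begin{equation}\label{eq:dkw}
\PP\Big(\max_{m\le n^{1-\eta}}\|\widehat G_m-G_m\|_\infty>\rho\Big)\le3n\exp(-n^{\eta/3})=o(1/n).
\end{equation}
Outside this event, $|p_{n+m}-q_m|\le\rho$ for all $m\le n^{1-\eta}$.

\paragraph{Step 2: Upper bound.} There is nothing to prove if $\lambda\to\infty$, so let $\lambda$ be bounded. By de Finetti's theorem, it suffices to give a bound that is uniform over i.i.d.\ laws.

Cover $1\le m\le n$ by $\lceil\log_2n\rceil$ windows $[2^i,2^{i+1}]$. The event that $q_m>a+\rho$ throughout a window is decreasing in each $X_j$. Decreasing events of independent variables are positively correlated (Harris, 1960). By Theorem \ref{th:iid},
\[
\PP(q_m>a+\rho\text{ for all }m\le n)\ge\{1-(1+o(1))\,a\ell\log2\}^{\lceil\log_2n\rceil}=e^{-(1+o(1))\lambda}.
\]
Together with Step 1, this controls rejections at $m\le n^{1-\eta}$.

For later rejections, apply \eqref{eq:forever} with $T_1=n+\lceil n^{1-\eta}\rceil$. Since $\log(T_1/n)\ge n^{-\eta}/2$, their probability is at most $a\{5+2\ell\log(2\ell n^\eta)\}=(2\eta+o(1))\lambda$. Thus
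\[
\Size(a,n)\le1-e^{-\lambda}+(2\eta+o(1))\lambda .
\]
As $\lambda/(1-e^{-\lambda})$ is bounded and $\eta$ is arbitrary, the upper bound follows.

\paragraph{Step 3: Lower bound.} Take standard normal outcomes and write $S_m=W(m)$ for a Brownian motion $W$. Then $q_m=\overline\Phi(W(m)/\sqrt m)$. With probability $1-o(1/n)$, we have $|W(m)|\le\sqrt m\log n$ and $\sup_{0\le r\le1}|W(m+r)-W(m)|\le\log n$ for all integers $m\le n$. On that event, for large $n$, rounding any $r\in[n^\eta,n^{1-\eta}]$ down to an integer changes $W(r)/\sqrt r$ by at most $\rho$.

Define $u$ by $\overline\Phi(u)=a-2\rho$, and put $h=(1-2\eta)\log n$. By Step 1 and stationarity of $\xi$, the rejection probability is at least $F(h)-o(1/n)$, where $F(h)=\PP(\max_{[0,h]}\xi>u)$. Moreover, $hu\varphi(u)/2\sim(1-2\eta)\lambda$. We distinguish three cases.

If $\lambda$ has a finite positive limit, then \eqref{eq:pickands} gives $F(h)=1-e^{-(1-2\eta)\lambda}+o(1)$. If $\lambda\to\infty$, then \eqref{eq:pickands} and monotonicity give $F(h)\to1$. If $\lambda\to0$, put $k=\lceil\eta/\lambda\rceil$. The union bound and \eqref{eq:pickands} then give
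\[
F(h)\ge\frac{F(kh)}k\sim\lambda\,\frac{1-e^{-(1-2\eta)\eta}}{\eta}.
\]
In each case, letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:power}}

This is the argument of Lehmann and Stein (1949). The uniform law on the orderings of a fixed sample is exchangeable. Any competing test therefore has conditional level $a$ given the unordered sample. Under the alternative, the conditional probability of an ordering is proportional to $\exp(\sum_{t=T_0+1}^TY_t)$. By the Neyman--Pearson lemma, rejecting when $\widetilde p_T\le a$ maximizes the conditional power. This event is contained in the event of the proposition. \qed

\subsection{Proof of Theorem \ref{th:delay}}

Keep the notation $n$, $\lambda$, $\rho$ and $S_m$ from the proof of Theorem \ref{th:size}. The assumptions imply $\lambda=e^{-(1+o(1))\ell}$ and $z^2\sim2\ell$. By Theorem \ref{th:size}, $\Size(a,n)\sim\lambda$.

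Fix a small $\zeta>0$. All estimates below hold for large $n$, uniformly over $\delta\in\mathcal D$. The letter $c$ denotes positive constants that depend only on $\zeta$.

\paragraph{Step 1: Localizing the stopping time.} Under $\QQ_\delta$, write $S_m=\delta m+W_m$ and $Z_m=S_m/\sqrt m$. Put $m_\pm=\lceil(1\pm\zeta)^2z^2/\delta^2\rceil\le n$, and let
\[
\Omega=\Big\{\max_{m\le n}|W_m|/\sqrt m\le\zeta z/2\Big\}.
\]
The Gaussian maximal inequality on dyadic blocks gives $\QQ_\delta(\Omega^c)\le2(1+\log_2n)e^{-\zeta^2z^2/16}\le e^{-c\ell}$. On $\Omega$,
\begin{equation}\label{eq:omega}
\begin{gathered}
|Z_m|\le(1-\zeta/3)z\ \text{ for }m\le m_-,\qquad Z_{m_+}\ge(1+\zeta/3)z,\\
|Z_m-z|\le2\zeta z\ \text{ for }m_-\le m\le m_+ .
\end{gathered}
\end{equation}
For a stopping time $\sigma$ with values in $[m_-,m_+]$, Wald's identities give $\EE W_\sigma=0$ and $\EE W_\sigma^2=\EE\sigma$. Since $Z_\sigma^2=\delta^2\sigma+2\delta W_\sigma+W_\sigma^2/\sigma$, it follows that
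\begin{equation}\label{eq:wald}
\EE Z_\sigma^2=\delta^2\EE\sigma+1+O(\zeta).
\end{equation}

\paragraph{Step 2: The repeated permutation test.} Let $m\le\bar m:=\lfloor\delta^{-2}\log^2n\rfloor\le n^{1-\eta}$. The sum over a uniform $m$-subset equals the sum of its noise terms plus $\delta$ times its overlap with the post-treatment periods. The overlap has mean at most $m^2/n$. By Markov's inequality, the second part exceeds $\rho\sqrt m$ for at most a fraction $\rho$ of the subsets. Applying \eqref{eq:dkw} to the noise, we obtain with probability $1-o(1/n)$ that
\[
p_{n+m}\le\overline\Phi(Z_m-\rho)+2\rho\le\overline\Phi(Z_m)+3\rho\quad\text{for all }m\le\bar m .
\]

Define $z'$ by $\overline\Phi(z')=a-3\rho$, so that $z'^2=z^2+o(1)$. Let $N'$ be the first $m\ge m_-$ with $Z_m\ge z'$. For $m\ge m_-$ we have $\QQ_\delta(N'>m)\le\overline\Phi(\delta\sqrt m-z')$, which is $o(1/n)$ at $m=\bar m$. Hence $N^*\le N'$ with probability $1-o(1/n)$. The same tail bound gives
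\[
\delta^2\,\EE(N'-m_+)^+\le\delta^2+\int_{(1+\zeta)z}^\infty2r\,\overline\Phi(r-z')\,dr=o(1).
\]
With $\sigma=\min(N',m_+)$, we conclude that $\delta^2\EE\min(N^*,n)\le\delta^2\EE\sigma+o(1)$.

Suppose that $\Omega$ holds and that the first $n$ increments of $W$ are at most $\log n$. Then \eqref{eq:omega} gives $\sigma>m_-$ and $0<Z_\sigma\le z'+(1+\log n)/\sqrt{m_-}$, where $m_-\ge n^{2\eta}$. The complementary event has probability at most $e^{-c\ell}$, and $\EE Z_\sigma^4=O(\ell^2)$ by Doob's inequality. By Cauchy--Schwarz, $\EE Z_\sigma^2\le z^2+o(1)$. Now \eqref{eq:wald} yields $\mathcal R(N^*)\le(z^2-1)/2+O(\zeta)+o(1)$. Letting $\zeta\to0$ proves the first claim.

\paragraph{Step 3: An arbitrary test.} Draw $\delta$ from the density $1/(H\delta)$ on $\mathcal D$, where $H=(1/2-2\eta)\log n$. Let $\overline\QQ$ be the joint law of $\delta$ and the data. The likelihood ratio of the data relative to $\QQ_0$ is $\overline L_0=1$ and, for $m\ge1$,
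\[
\overline L_m=e^{Z_m^2/2}\int_{\mathcal D}e^{-(r\sqrt m-Z_m)^2/2}\,\frac{dr}{Hr}\le e^{Z_m^2/2}.
\]
If $|Z_m-z|\le2\zeta z$, split the integral at $r\sqrt m=(1-3\zeta)z$. The two parts are at most $e^{-\zeta^2z^2/2}$ and $\sqrt{2\pi}/\{H(1-3\zeta)z\}$. The first is negligible because $Hz=e^{o(\ell)}$. Since $Hz\varphi(z)\sim(1-4\eta)\lambda$, we get in this case
\begin{equation}\label{eq:mix}
\frac1{\lambda\overline L_m}\ge(1-O(\zeta))(1-4\eta)\,e^{-(Z_m^2-z^2)/2}.
\end{equation}

Given a test $N$, put $\sigma=\min\{\max(N,m_-),m_+\}$ and
\[
\Xi=\frac{\mathbf 1\{N\le n\}}{\lambda\overline L_N}+\frac{\delta^2}2\{\min(N,n)-\sigma\}+\frac{Z_\sigma^2-z^2}2 .
\]
The last two terms are always bounded below by $-O(\ell)$. On $\Omega$ we distinguish three cases, using \eqref{eq:omega}.

If $N<m_-$, the first term is at least $e^{c\ell}$. If $N>m_+$, the first two terms are nonnegative and the third is at least $c\ell$. If $m_-\le N\le m_+$, the second term vanishes, and we combine \eqref{eq:mix} with the inequality $be^{-x}+x\ge1+\log b$. In all three cases, $\Xi\ge1+\log(1-4\eta)-O(\zeta)$. Since $\ell e^{-c\ell}\to0$, it follows that
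\[
\EE^{\overline\QQ}[\Xi]\ge1+\log(1-4\eta)-O(\zeta)-o(1).
\]

By a change of measure, the first term of $\Xi$ has mean $\QQ_0(N\le n)/\lambda\le1+o(1)$. By \eqref{eq:wald}, the other two have total mean at most $\mathcal R(N)-(z^2-1)/2+O(\zeta)$. Comparing the two bounds and letting $\zeta\to0$ proves the second claim. \qed

\end{document}
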